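# Sample complexity lower bounds for incentive compatible regression learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dekel, Fischer and Procaccia showed that empirical risk minimization with VCG payments is, with probability $1-\delta$, both $\epsilon$-strategyproof and within $\epsilon$ of the optimal risk, provided that each of the $n$ agents labels enough points to learn alone. We ask whether so many labels are needed. We study the worst case over classes of at most $2^d$ hypotheses, with losses in $[0,1]$, public sample points, arbitrary payments, and sufficiently small $\epsilon$ and $\delta$. For deterministic mechanisms and $2\le n\le 2^{d/4}$, their bound of $O((d+\log(n/\delta))/\epsilon^2)$ labels per agent is optimal. For randomized mechanisms, evaluated in expectation, and $2\le n\le cd/\epsilon^2$ with $c$ a small constant, the optimal number is
$$\Theta\Big(\min\Big\{1,\frac dn\Big\}\cdot\frac{d+\log(n/\delta)}{\epsilon^2}\Big),$$
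and without payments no number suffices. In this range, incentives multiply the total number of labels by $\Omega(\min\{n,d\})$. The overhead is at most logarithmic if each agent sees only its own sample.

*Keywords:* Algorithmic mechanism design; Sample complexity; Lower bounds

## 1. Introduction

One reason to pool data is that each contributor can supply less of it. If a learning task requires a million labels and a thousand sources take part, a thousand labels from each will do. This paper shows that much of the saving can be lost when the sources care about the outcome, even if the learner may use money to keep them honest.

### 1.1. Motivation

Suppose that a company selects a model using ratings from a panel of experts. Each expert wants the model to perform well on the inputs that matter to that expert. The company can discourage exaggeration by charging for influence, as the VCG mechanism does. However, the charges are computed from the rated examples, while the expert cares about future inputs. An expert whose examples are unrepresentative may profit from rating them falsely.

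Dekel, Fischer and Procaccia [1] resolve this by making each expert's sample representative for all hypotheses at once. They note that the required sample is barely larger than in ordinary learning. But it is required of every expert, so the total is about $n$ times larger. It is not obvious whether this factor comes from the analysis, from the VCG mechanism, or from the problem.

### 1.2. Setting and goals

We work in the learning game of [1]. Each agent has a private distribution over inputs and a private labeling function. We draw $m$ points from each distribution, make them public, and ask the agents for labels. A mechanism then selects a hypothesis and payments.

Two properties should hold with probability $1-\delta$ over the sample. No agent should gain more than $\epsilon$ by lying, whatever the others report. Truthful reports should yield an average risk within $\epsilon$ of the optimum. We seek the least $m$ that makes this possible for every class of at most $2^d$ hypotheses and every loss with values in $[0,1]$.

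Throughout, let
$$L=d+\ln(4n/\delta).$$
The analysis in [1, Section 6] gives $m=O(L/\epsilon^2)$. Without incentives, it is enough for the *total* $nm$ to be of order $(d+\log(1/\delta))/\epsilon^2$.

### 1.3. Results

Our lower bounds assume $n,d\ge2$, $\epsilon\le10^{-3}$ and $\delta\le10^{-2}$. They place no restriction on payments or running time.

We first show that deterministic mechanisms need $m=\Omega(L/\epsilon^2)$ when $n\le2^{d/4}$ (Theorem 4.1). In this range the bound of [1] is optimal, and pooling saves at most a constant factor.

Our main result concerns randomized mechanisms, with risks and payments taken in expectation over the mechanism's coins. For $n\le10^{-6}d/\epsilon^2$, the optimal sample size is $\Theta(\min\{1,d/n\}L/\epsilon^2)$, and payments are indispensable (Theorems 5.1 and 5.2). When $\log(n/\delta)=O(d)$, the worst-case picture is as follows, where $C$ is a sufficiently large constant.

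| Number of agents | Labels per agent | Labels in total |
|---|---|---|
| $2\le n\le d$ | $\Theta(d/\epsilon^2)$ | $\Theta(nd/\epsilon^2)$ |
| $d\le n\le10^{-6}d/\epsilon^2$ | $\Theta(d^2/(n\epsilon^2))$ | $\Theta(d^2/\epsilon^2)$ |
| $n\ge Cd/\epsilon^2$ | $1$ | $n$ |

Thus the total can be quadratic in $d$. Moreover, the requirement per agent falls from $\Omega(d)$ to $1$ while $n$ grows by only a constant factor. The last row follows from the known link between privacy and incentives [2], and our lower bound shows that no approach reaches it much earlier.

The randomized lower bound also holds for $\ell_1$-bounded homogeneous linear functions under the absolute loss, with $d$ the logarithm of the dimension (Corollary 5.4). For bounded classes of pseudo-dimension $d$ and Lipschitz losses, it is tight in the worst case up to a factor $O(\log(1/\epsilon))$ (Corollary 5.5).

Finally, we locate the source of the overhead. If no agent's report can depend on another agent's sample, it is enough for $nm$ to be of order $d\log(n/\delta)/\epsilon^2$ (Theorem 6.1).

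### 1.4. Related work

The closest result is [1, Theorem 6.1], which transfers incentive guarantees from samples to distributions by uniform convergence. Meir et al. [3] and Balkanski and Zhu [4] give transfers of this kind for classification and for learning with advice. These are upper bounds on the sample size. We know of no earlier lower bound for this model beyond the one inherited from ordinary learning. Chen et al. [5] and Huang et al. [6] study approximation ratios without payments when each agent holds one point, so that no sampling error arises.

The mechanism in our upper bounds is not new. It is the exponential mechanism of McSherry and Talwar [2], with the payments of Huang and Kannan [7]. The latter authors prove exact truthfulness when agents report their valuations. We bound the gain from lying when a truthful report only estimates the valuation. For private samples we use a PAC-Bayesian argument with a distribution-dependent prior, in the manner of Catoni [8] and Lever et al. [9].

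The benefit of pooling has been studied in collaborative PAC learning [10], where Qiao [11] shows that adversarial participants cause an overhead linear in their number. There, each honest participant must receive an accurate classifier, and there are no incentive constraints. Clinton et al. [12] show that dominant strategies rule out most of the benefit of collaborative mean estimation when data collection is costly. Cai et al. [13] use payments to induce costly effort. Our agents have no effort costs and disagree about the desired hypothesis.

Our lower bound uses two familiar tools: the second moment method for detecting a sparse signal [14], and a correlation argument of the kind used for pivotal players [15] and fingerprinting [16]. The new step connects them through the incentives of an agent who is indifferent among all hypotheses.

### 1.5. Structure of the paper

Section 2 collects standard facts and Section 3 defines the model. Section 4 constructs the hard instances and treats deterministic mechanisms. Section 5 gives matching bounds for randomized mechanisms. Section 6 considers private samples, and Section 7 lists open questions.

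## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$. By Hoeffding's inequality, an average of $m$ independent $[0,1]$-valued variables differs from its mean by more than $t$ with probability at most $2e^{-2mt^2}$. By concavity, $\ln(1+cu)\ge c\ln u$ for $0<c\le1$ and $u>0$.

Let $\pi$ be a distribution with full support on a finite set, and let $h$ be a real function on that set. Write $\pi^h$ for the distribution proportional to $\pi e^h$. For every distribution $Q$,
$$\mathrm{KL}(Q\|\pi)-\mathbb E_Qh=\mathrm{KL}(Q\|\pi^h)-\ln\mathbb E_\pi e^h. \tag{1}$$
Put $\pi_t=\pi^{th}$ and $\kappa(t)=\mathrm{KL}(\pi_t\|\pi)=t\,\mathbb E_{\pi_t}h-\ln\mathbb E_\pi e^{th}$. For any function $v$ we have $\frac{d}{dt}\mathbb E_{\pi_t}v=\mathrm{Cov}_{\pi_t}(v,h)$. Differentiation and Jensen's inequality, respectively, give for $t\ge0$
$$\kappa(t)=\int_0^t\tau\,\mathrm{Var}_{\pi_\tau}(h)\,d\tau,\qquad \kappa(t)\le t\,(\mathbb E_{\pi_t}h-\mathbb E_\pi h). \tag{2}$$

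Let $\eta$ be a vector of independent uniform signs. A sum $T$ of $k$ of them has $\mathbb ET^2=k$ and $\mathbb ET^4\le3k^2$, so Hölder's inequality yields $\mathbb E|T|\ge\sqrt{k/3}$. If $|W(\eta)|\le1$, then by Cauchy–Schwarz every set $U$ of coordinates satisfies
$$\sum_{i\in U}\mathbb E[\eta_iW(\eta)]\le\sqrt{|U|}. \tag{3}$$

## 3. The model

Let $\mathcal X$ be an input space, $\mathcal Y\subseteq\mathbb R$ a label set, and $\mathcal F$ a class of real functions on $\mathcal X$. The loss $\ell(f(x),y)$ always lies in $[0,1]$. The type of agent $i\in N=[n]$ consists of a distribution $\rho_i$ on $\mathcal X$ and a function $o_i:\mathcal X\to\mathcal Y$. The individual and global risks are
$$R_i(f)=\mathbb E_{x\sim\rho_i}\,\ell(f(x),o_i(x)),\qquad R_N(f)=\frac1n\sum_iR_i(f).$$
Risks extend to lotteries over $\mathcal F$ by taking expectations.

The sample $\mathbf x=(x_{ij})$ consists of independent points $x_{ij}\sim\rho_i$, $j\in[m]$. The true labels of agent $i$ form the vector $y_i=(o_i(x_{ij}))_j$, and $\hat R_i(f)$ is the average loss of $f$ on these labeled points.

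A *mechanism* maps $\mathbf x$ and a profile $\tilde y=(\tilde y_1,\dots,\tilde y_n)$ of reported label vectors to a lottery $P(\mathbf x,\tilde y)$ and expected payments $p_i(\mathbf x,\tilde y)\in\mathbb R$. It is *deterministic* if the lottery is always a point mass. An agent's cost is its risk plus its payment.

Fix $\mathbf x$ and a risk function $R$. A report $v\in\mathcal Y^m$ of agent $i$ is *$\epsilon$-dominant for $R$* if, for every profile $\tilde y$,
$$R\big(P(\mathbf x,v,\tilde y_{-i})\big)+p_i(\mathbf x,v,\tilde y_{-i})\le R\big(P(\mathbf x,\tilde y)\big)+p_i(\mathbf x,\tilde y)+\epsilon .$$

**Definition 3.1.** Let $\epsilon,\delta\in(0,1)$. A mechanism is an *$(\epsilon,\delta)$-learner* if for every type profile, with probability at least $1-\delta$ over $\mathbf x$, both of the following hold.

- **(IC)** For every $i$, the true vector $y_i$ is $\epsilon$-dominant for $R_i$.
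- **(EFF)** $R_N(P(\mathbf x,y))\le\inf_{f\in\mathcal F}R_N(f)+\epsilon$.

This is the guarantee obtained in [1]. By [1, Theorem 6.1], empirical risk minimization with VCG payments satisfies (IC) and (EFF) whenever $|R_i(f)-\hat R_i(f)|\le\epsilon/2$ for all $i$ and $f$. If $|\mathcal F|\le2^d$, it is therefore a deterministic $(\epsilon,\delta)$-learner for $m\ge2L/\epsilon^2$.

We make the usual measurability assumptions in the upper bounds. The types in the lower bounds have finite support.

## 4. Deterministic mechanisms

One hypothesis class serves for both lower bounds. For $d\ge2$, put $D=\lfloor d/2\rfloor\ge d/3$ and $K=2^D$. Let
$$\mathcal X=[D]\times\{\pm1\}^K\times\{1,2,\dots\},\qquad\mathcal Y=\{\pm1\}.$$
An input $(g,\xi,z)$ consists of a group, a vector of attributes, and a tag. The class $\mathcal F_d$ consists of the functions
$$f_{s,b}(g,\xi,z)=b_g\xi_s,\qquad s\in[K],\ b\in\{\pm1\}^D.$$
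A hypothesis thus selects one attribute, together with a sign for each group. Note that $|\mathcal F_d|=4^D\le2^d$.

We use the normalized absolute loss $\ell(a,y)=|a-y|/2=(1-ay)/2$. On signs it agrees with the normalized squared loss and with the zero-one loss. Allowing more labels would only add constraints on the mechanism.

**Theorem 4.1.** *Let $\epsilon\le10^{-3}$, $\delta\le10^{-2}$ and $2\le n\le2^{d/4}$. Every deterministic $(\epsilon,\delta)$-learner for $\mathcal F_d$ has $m=\Omega(L/\epsilon^2)$.*

The idea is as follows. An indifferent agent cares only about money, so its true labels must be almost the cheapest report available. With a small sample, those labels will correlate with some attribute by chance. They then resemble the labels of an agent with a strong preference. Consequently, claiming a strong preference is almost free, and an agent with a weak preference will make that claim whenever it affects the outcome. Efficiency, however, requires it to affect the outcome.

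We prepare the proof with three lemmas, all of which apply to randomized mechanisms as well.

### 4.1. The hard instances

Fix an $(\epsilon,\delta)$-learner for $\mathcal F_d$. The construction has three parameters: positive integers $G\le D$ and $k$ with $2Gk\le n$, and a rational $\sigma\in(0,1/3]$.

Each group $g\in[G]$ receives a set $A_g$ of $k$ *proponents* and a set of $k$ *opponents*, with all these sets disjoint. The remaining agents are *bystanders* and are assigned to group 1. Let $A=\bigcup_gA_g$, and let $g(i)$ be the group of agent $i$.

Each agent will have a *signal* $\theta_i\in\{0,\sigma,3\sigma,-2\sigma\}$. Choose an integer $J\ge nm^2/\delta$ such that $(1+\theta)J/2$ is an integer for all four values. For an attribute $s$ and a signal vector $\theta$, define the experiment $\mathcal E(s,\theta)$:

1. Draw the points $x_{ij}=(g(i),\xi_{ij},z_{ij})$ independently and uniformly from $\{g(i)\}\times\{\pm1\}^K\times[J]$.
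2. Given $\mathbf x$, draw independent labels $y_{ij}\in\{\pm1\}$ with means $\theta_i\xi_{ij,s}$.

The law of $\mathbf x$ depends on neither $s$ nor $\theta$. With this experiment we associate the risk functions
$$R_i(P)=\frac12-\frac{\theta_i}{2}\,w_{g(i),s}(P),\qquad\text{where } w_{g,s}(P)=\sum_bb_gP(f_{s,b})\in[-1,1]. \tag{4}$$

In the model, labels are a deterministic function of the input. The tags let us simulate the random labels of step 2.

**Lemma 4.2.** *In $\mathcal E(s,\theta)$, with probability at least $1-2\delta$, both (IC) and (EFF) hold for the risk functions (4).*

**Proof.** Independently for each $i$, choose $\nu_i\in\{\pm1\}^J$ uniformly among the vectors whose entries average to $\theta_i$. Give agent $i$ the distribution in step 1 and, on its support, the labeling $o_i(g,\xi,z)=\xi_s\nu_i(z)$.

For every choice of $\nu_i$, the expectation of $o_if_{s',b}$ equals $\theta_ib_{g(i)}$ if $s'=s$ and zero otherwise. The risks are therefore exactly (4). Whether (IC) and (EFF) hold is then determined by $(\mathbf x,y)$, and they hold with probability at least $1-\delta$.

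The tags of one agent are distinct except with probability at most $m^2/(2J)$. Given a sample with distinct tags, the values $\nu_i(z_{ij})$ are drawn without replacement from a population of $J$ signs. Their law is within total variation distance $m^2/(2J)$ of drawing with replacement. Summing over agents, the law of $(\mathbf x,y)$ is within distance $nm^2/J\le\delta$ of $\mathcal E(s,\theta)$. □

We next couple several of these experiments. Draw $s$ uniformly from $[K]$ and, independently, draw $\mathbf x$. Given both, draw the following label vectors independently as in step 2:

- for each proponent $i$, a *weak* vector $y_i^-$ with signal $\sigma$ and a *strong* vector $y_i^+$ with signal $3\sigma$;
- for each opponent, a vector with signal $-2\sigma$;
- for each bystander, a vector with signal $0$.

For $\eta\in\{\pm1\}^A$, let $y(\eta)$ be the profile in which proponent $i$ uses $y_i^+$ if $\eta_i=1$ and $y_i^-$ otherwise. Set
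$$W_g(\eta)=w_{g,s}\big(P(\mathbf x,y(\eta))\big),\qquad T_g(\eta)=\sum_{i\in A_g}\eta_i .$$

For fixed $s$ and $\eta$, the pair $(\mathbf x,y(\eta))$ is distributed as $\mathcal E(s,\theta)$ with $\theta_i=\sigma(2+\eta_i)$ for the proponents. The signals in group $g$ sum to $\sigma T_g$. The global risk is thus $\frac12-\frac{\sigma}{2n}\sum_gT_gw_{g,s}$, and it is minimized by $f_{s,b}$ with $b_gT_g=|T_g|$. Hence (EFF) reads
$$\sum_{g=1}^G\big(|T_g(\eta)|-T_g(\eta)W_g(\eta)\big)\le\frac{2n\epsilon}{\sigma}. \tag{5}$$
By Lemma 4.2, for each $\eta$ this holds with probability at least $1-2\delta$.

### 4.2. The limits of payments

Call a report $v$ of agent $i$ *cheap* at $\mathbf x$ if it is $\epsilon$-dominant for a constant risk function, that is,
$$p_i(\mathbf x,v,\tilde y_{-i})\le p_i(\mathbf x,\tilde y)+\epsilon\quad\text{for all }\tilde y.$$
Cheapness does not depend on $s$. The next lemma exploits this to show that strong vectors are usually cheap. Define
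$$\chi=\frac{(1+9\sigma^2)^m-1}{K},\qquad\text{so that}\qquad m\ge\frac{\ln(1+K\chi)}{9\sigma^2}. \tag{6}$$

**Lemma 4.3.** *Let $B$ be the number of proponents whose strong vector is not cheap. Then*
$$\Pr[B\ge1]\le4\delta+2\sqrt{\delta\chi|A|}\qquad\text{and}\qquad\frac{\mathbb EB}{|A|}\le4\delta+2\sqrt{\frac{\delta\chi}{|A|}}.$$

**Proof.** Let $q_i(\mathbf x)$ be the fraction of vectors in $\{\pm1\}^m$ that are not cheap for $i$, and let $q=\sum_{i\in A}q_i$. Write $\Pr_0$ for the experiment in which all signals are zero. There all risks are constant, and given $\mathbf x$ the label vectors are independent and uniform. Lemma 4.2 gives
$$2\delta\ge\mathbb E\Big[1-\prod_{i\in A}(1-q_i)\Big]\ge\mathbb E[1-e^{-q}]\ge\tfrac12\,\mathbb E\min\{q,1\}.$$
Let $E_i$ be the set of pairs $(\mathbf x,v)$ such that $q(\mathbf x)\le1$ and $v$ is not cheap for $i$. Put $u_i=\Pr_0[(\mathbf x,y_i)\in E_i]$. The last display says that
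$$\Pr[q>1]+\sum_{i\in A}u_i\le4\delta. \tag{7}$$

With respect to the law of $(\mathbf x,y_i)$ under $\Pr_0$, the pair $(\mathbf x,y_i^+)$ has density
$$\Phi(\mathbf x,v)=\frac1K\sum_{s=1}^K\prod_{j=1}^m(1+3\sigma v_j\xi_{ij,s}).$$
Under $\Pr_0$, the product $(1+3\sigma v_j\xi_{ij,s})(1+3\sigma v_j\xi_{ij,s'})$ has mean $1+9\sigma^2$ if $s=s'$ and mean $1$ otherwise. Different indices $j$ are independent, so $\Phi$ has mean $1$ and variance $\chi$. By Cauchy–Schwarz,
$$\Pr[(\mathbf x,y_i^+)\in E_i]=u_i+\mathbb E_0[(\Phi-1)\mathbf 1_{E_i}]\le u_i+\sqrt{\chi u_i}.$$
Summing over $A$, and using Cauchy–Schwarz again with (7),
$$\mathbb E[B\,\mathbf 1_{q\le1}]\le\sum_{i\in A}u_i+2\sqrt{\delta\chi|A|}.$$
Now $\Pr[B\ge1]\le\Pr[q>1]+\mathbb E[B\mathbf 1_{q\le1}]$ and $\mathbb EB/|A|\le\Pr[q>1]+\mathbb E[B\mathbf 1_{q\le1}]/|A|$. Both claims follow from (7). □

Call proponent $i$ *tame* if $y_i^+$ is cheap and $y_i^-$ is $\epsilon$-dominant for the risk (4) with signal $\sigma$. Tameness does not depend on $\eta$. By Lemma 4.2 at $\eta=(-1,\dots,-1)$, the second condition holds for all proponents with probability at least $1-2\delta$.

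**Lemma 4.4.** *If $i\in A_g$ is tame, then changing $\eta_i$ from $-1$ to $1$ increases $W_g(\eta)$ by at most $4\epsilon/\sigma$, whatever the other coordinates of $\eta$ are.*

**Proof.** Let $W^-,W^+$ be the two values of $W_g$, and let $p^-,p^+$ be the corresponding payments of agent $i$. Since $y_i^-$ is $\epsilon$-dominant for signal $\sigma$,
$$-\frac\sigma2W^-+p^-\le-\frac\sigma2W^++p^++\epsilon.$$
Since $y_i^+$ is cheap, $p^+\le p^-+\epsilon$. Adding these inequalities gives $\frac\sigma2(W^+-W^-)\le2\epsilon$. □

**Proof of Theorem 4.1.** Take $G=1$, $k=\lfloor n/2\rfloor\ge n/3$, and a rational $\sigma\in[10\epsilon,11\epsilon]$. The mechanism is deterministic, so $W_1$ takes values in $\{-1,0,1\}$.

Suppose that all proponents are tame and that (5) holds at both constant vectors $\eta$. The right side of (5) is at most $0.6k$, which forces $W_1(-1,\dots,-1)=-1$ and $W_1(1,\dots,1)=1$. Change the coordinates from $-1$ to $1$ one at a time. By Lemma 4.4, each step increases $W_1$ by at most $0.4$, and so does not increase it at all. This is a contradiction.

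One of the supposed events must therefore always fail. By Lemmas 4.2 and 4.3,
$$1\le2\delta+2\delta+4\delta+2\sqrt{\delta\chi k}.$$
Since $\delta\le10^{-2}$ and $k\le n/2$, we obtain $\chi\ge1/(3\delta n)$. By (6),
$$m\ge\frac{\ln(K/(\delta n))}{27\sigma^2}.$$
Finally, $n\le2^{d/4}$ implies $K/n\ge2^{d/12}$ and $\ln n\le d$, so the numerator is $\Omega(L)$. □

## 5. Randomized mechanisms

The preceding proof uses the fact that some single agent moves the outcome by a constant amount. A lottery can spread influence evenly among the agents. We now determine how much this helps.

### 5.1. The lower bound

**Theorem 5.1.** *Let $d\ge2$, $\epsilon\le10^{-3}$, $\delta\le10^{-2}$ and $2\le n\le10^{-6}d/\epsilon^2$. Every $(\epsilon,\delta)$-learner for $\mathcal F_d$ has*
$$m=\Omega\Big(\min\Big\{1,\frac dn\Big\}\cdot\frac{L}{\epsilon^2}\Big).$$
*Moreover, no mechanism without payments is an $(\epsilon,\delta)$-learner for $\mathcal F_d$, for any $m$.*

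We use as many groups as possible, so that few agents share the responsibility for each sign $b_g$. We also choose $\eta$ at random. This prevents the few proponents who are not tame from speaking for their whole group.

**Proof.** Let $G=\min\{D,\lfloor n/2\rfloor\}$ and $k=\lfloor n/(2G)\rfloor$. Then
$$n/4\le Gk\le n/2,\qquad 1\le k\le\max\{1,3n/(2d)\}. \tag{8}$$
Choose a rational $\sigma\in[100\epsilon\sqrt k,\,110\epsilon\sqrt k]$. The hypotheses give $\epsilon^2k\le1.5\cdot10^{-6}$, so $\sigma\le1/3$. Draw $\eta$ uniformly and independently of everything else, and consider
$$\Gamma=\mathbb E\sum_{g=1}^GT_g(\eta)W_g(\eta).$$

*Step 1: Efficiency makes $\Gamma$ large.* For each $\eta$, inequality (5) fails with probability at most $2\delta$, and its left side never exceeds $2\sum_g|T_g|$. Therefore
$$\Gamma\ge(1-4\delta)\sum_g\mathbb E|T_g|-\frac{2n\epsilon}{\sigma}\ge\Big(\frac{0.96}{\sqrt3}-0.08\Big)G\sqrt k\ge0.47\,G\sqrt k.$$

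*Step 2: Tame proponents contribute little.* Condition on everything except $\eta$, and let $U_g$ be the set of proponents in $A_g$ who are not tame. For tame $i\in A_g$, Lemma 4.4 gives $\mathbb E_\eta[\eta_iW_g]\le2\epsilon/\sigma$. Applying (3) to the others,
$$\mathbb E_\eta[T_gW_g]\le\frac{2k\epsilon}{\sigma}+\sqrt{|U_g|}\le0.02\sqrt k+\sqrt{|U_g|}.$$
Let $\varphi=\mathbb E\sum_g|U_g|/(Gk)$ be the expected fraction of proponents who are not tame. By Jensen's inequality,
$$\Gamma\le(0.02+\sqrt\varphi)\,G\sqrt k.$$
Comparing with Step 1, we get $\varphi\ge0.45^2>0.2$.

*Step 3: With a small sample, most proponents are tame.* Without payments every report is cheap, so $\varphi\le2\delta$, a contradiction. This proves the second claim. In general, Lemma 4.3 and $|A|\ge n/4$ give
$$0.2<\varphi\le2\delta+\frac{\mathbb EB}{|A|}\le0.06+4\sqrt{\delta\chi/n}.$$
Hence $\chi\ge n/(1000\delta)$. By (6),
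$$m\ge\frac{\ln(Kn/\delta)}{9000\,\sigma^2}=\Omega\Big(\frac{L}{\epsilon^2k}\Big),$$
and the first claim follows from (8). □

Unequal sample sizes $m_i$, fixed in advance, do not avoid either lower bound. Choose the proponents to be the agents with the smallest samples, and take $J\ge\sum_im_i^2/\delta$. Lemma 4.3 then holds with $m$ replaced by the largest sample size of a proponent. Since $|A|\le n/2$, this is at most twice the average of the $m_i$. Theorems 4.1 and 5.1 therefore hold for the average sample size.

### 5.2. A matching upper bound

Let $\mathcal F$ be finite, and let $\tilde R_j$ be the empirical risk computed from the report of agent $j$. The exponential mechanism [2] with parameter $\beta>0$ and the payments of [7] can be written as follows.

1. Return the lottery $P\propto\exp(-\beta\sum_j\tilde R_j)$.
2. Charge agent $i$ the amount $\mathrm{KL}(P\|\pi_i)/\beta$, where $\pi_i\propto\exp(-\beta\sum_{j\ne i}\tilde R_j)$.

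**Theorem 5.2.** *Let $d\ge1$, $|\mathcal F|\le2^d$ and $\beta=2d/(n\epsilon)$.*

1. *If $m\ge8\min\{1,d/n\}L/\epsilon^2$, the mechanism is an $(\epsilon,\delta)$-learner.*
2. *If $n\ge8(d+\ln(4/\delta))/\epsilon^2$, the mechanism with its payments omitted is an $(\epsilon,\delta)$-learner for $m=1$.*

The point of the next lemma is that the gain from lying is at most quadratic in the sampling error. Fix an agent $i$, the sample, and the other agents' reports. Put
$$Z=R_i-\hat R_i,\qquad\Delta_i=\max_f|Z(f)|,\qquad P_t\propto\pi_i\,e^{-\beta R_i+tZ},\qquad\kappa(t)=\mathrm{KL}(P_t\|P_0).$$

**Lemma 5.3.** *The gain of agent $i$ from any lie is at most $\kappa(\beta)/\beta\le\min\{\beta\Delta_i^2/2,\ 2\Delta_i\}$.*

**Proof.** If the agent's report leads to the lottery $Q$, its cost is $R_i(Q)+\mathrm{KL}(Q\|\pi_i)/\beta$. By (1), this equals $\mathrm{KL}(Q\|P_0)/\beta$ plus a term that does not depend on the report. The truthful report leads to $Q=P_\beta$, and divergences are nonnegative, so the gain is at most $\kappa(\beta)/\beta$. The two estimates follow from the two parts of (2), applied with $\pi=P_0$ and $h=Z$. □

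**Proof of Theorem 5.2.** We begin with (EFF). Let $\hat R=\frac1n\sum_j\hat R_j$. By (1), the truthful lottery minimizes $\hat R(Q)+\mathrm{KL}(Q\|\mathrm{unif})/(\beta n)$ over all $Q$. Comparing it with point masses,
$$\hat R(P)\le\min_f\hat R(f)+\frac{\ln|\mathcal F|}{\beta n}\le\min_f\hat R(f)+\frac\epsilon2. \tag{9}$$
In both parts of the theorem,
$$nm\ge8\big(d+\ln(4/\delta)\big)/\epsilon^2. \tag{10}$$
By Hoeffding's inequality and a union bound, $\max_f|\hat R(f)-R_N(f)|\le\epsilon/4$ with probability at least $1-\delta/2$. Together with (9), this gives (EFF).

For (IC) in part 1, another union bound shows that with probability at least $1-\delta/2$, all agents satisfy
$$\Delta_i^2\le\frac{L}{2m}\le\frac{\epsilon^2}{16}\max\Big\{1,\frac nd\Big\}.$$
This event does not involve the reports. If $n\le d$, it gives $2\Delta_i\le\epsilon$. If $n>d$, it gives $\beta\Delta_i^2/2\le\epsilon$. In either case (IC) follows from Lemma 5.3.

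For part 2, a lie replaces the lottery $P$ by $P^{\beta h}$ for some function $h$ with $|h|\le1$. Under any distribution, $|\mathrm{Cov}(R_i,h)|\le1/2$. Integrating along $P^{th}$ for $t\in[0,\beta]$, the agent's risk changes by at most $\beta/2=d/(n\epsilon)\le\epsilon$. □

### 5.3. Infinite hypothesis classes

The lower bound carries over to a standard convex class. Let $\mathcal H_r$ consist of the functions $x\mapsto\langle a,x\rangle$ on $[-1,1]^r$ with $\|a\|_1\le1$. We keep the labels $\pm1$ and the normalized absolute loss.

**Corollary 5.4.** *Let $r\ge5$ and $d=\lfloor\log_2(r-1)\rfloor$. Under the same conditions on $n$, $\epsilon$ and $\delta$, Theorem 5.1 holds with $\mathcal H_r$ in place of $\mathcal F_d$.*

**Proof.** Map $(g,\xi,z)$ to the vector that lists $f(g,\xi,z)$ for all $f\in\mathcal F_d$, then $1/z$, and then zeros. This map is injective, so it transports the types in the proof of Lemma 4.2 to $[-1,1]^r$. Every member of $\mathcal F_d$ becomes a member of $\mathcal H_r$.

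For labels $\pm1$, the loss is affine in the prediction on $[-1,1]$. The coordinate $1/z$ is uncorrelated with the label $\xi_s\nu_i(z)$, and $\mathcal F_d$ is closed under negation. For all these types, $\langle a,\cdot\rangle$ thus has the same risk as the following lottery over $\mathcal F_d$: put mass $|a_f|$ on $\mathrm{sign}(a_f)f$, and split the remaining mass equally between a fixed hypothesis and its negation.

A learner for $\mathcal H_r$ therefore yields a mechanism for $\mathcal F_d$, with the same payments, that satisfies Definition 3.1 on these types. The proof of Theorem 5.1 uses no others. □

In the other direction, the upper bound extends to classes of bounded pseudo-dimension. Since $\mathcal F_d$ has pseudo-dimension at most $d$, the following is optimal in the worst case, in the range of Theorem 5.1, up to a factor $O(\log(1/\epsilon))$.

**Corollary 5.5.** *Let $\mathcal F$ be a class of $[-1,1]$-valued functions of pseudo-dimension at most $d$, where $d\ge1$. Let $\ell$ be $1$-Lipschitz in the prediction, and let $\epsilon\le1/2$. There is an $(\epsilon,\delta)$-learner with*
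$$m=O\Big(1+\min\Big\{1,\frac{d\log(1/\epsilon)}{n}\Big\}\cdot\frac L{\epsilon^2}\Big).$$

**Proof.** We use two standard facts. First, under any probability measure, $\mathcal F$ contains an $L_1$-cover of radius $\epsilon/4$ and size at most $2^{d'}$, where $d'=\Theta(d\log(1/\epsilon))$ [17]. Second, for $M$ independent examples, with probability at least $1-\delta'$, the average loss is within $O(\sqrt{(d+\log(1/\delta'))/M})$ of its expectation uniformly over $\mathcal F$. The second fact is the usual consequence of the covering bound, symmetrization, contraction, chaining and bounded differences [18].

Take such a cover for the empirical measure of $\mathbf x$. It does not depend on the reports. Run the mechanism on the cover with $\beta=4d'/(n\epsilon)$.

Lemma 5.3 holds for every sample, and with probability at least $1-\delta/2$ all agents have $\Delta_i^2=O(L/m)$. This gives (IC) for the stated $m$. As in (9), the truthful lottery has empirical risk within $\epsilon/4+\epsilon/4$ of the infimum over $\mathcal F$. The second fact, with $M=nm$, then gives (EFF) with probability at least $1-\delta/2$. □

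## 6. Private samples

In [1] the sample points are common knowledge, so a dominant strategy must withstand reports that are tailored to an agent's sample. Our lower bound uses this feature: the other agents' reports may single out the very attribute on which an indifferent agent's sample is misleading.

Suppose instead that each agent is shown only its own points. A *private strategy* for agent $j$ determines its report from these points, from any information about the types, and from coins that are independent of the whole sample. Truthful reporting is one such strategy.

**Theorem 6.1.** *Let $d\ge1$, $|\mathcal F|\le2^d$, $\Lambda=\ln(6n/\delta)$ and $nm\ge16d\Lambda/\epsilon^2$. Use the mechanism of Section 5.2, with payments and with $\beta=2d/(n\epsilon)$. For every type profile and every profile of private strategies, the following hold with probability at least $1-\delta$. The truthful profile satisfies (EFF), and each agent's true labels are within $\epsilon$ of a best response to the other agents' reports.*

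**Proof.** Since $d,\Lambda\ge1$, inequality (10) holds, and (EFF) fails with probability at most $\delta/2$.

Fix $i$ and condition on the other agents' samples and reports. In the notation of Lemma 5.3, this fixes $P_0$ and leaves the law of agent $i$'s sample unchanged. For each $f$, Hoeffding's inequality gives
$$\mathbb E\,e^{mZ(f)^2}\le1+\int_1^\infty2u^{-2}\,du=3.$$
By Markov's inequality, $\mathbb E_{P_0}e^{mZ^2}\le e^\Lambda$ with probability at least $1-\delta/(2n)$.

Assume that this event occurs, and write $\kappa=\kappa(\beta)$. The function $\kappa(t)$ is nondecreasing by (2). Applying (1) with $\pi=P_0$, $Q=P_t$ and $h=mZ^2$, we obtain
$$m\,\mathbb E_{P_t}Z^2\le\kappa+\Lambda\qquad\text{for }0\le t\le\beta.$$
The two parts of (2) now yield
$$\kappa\le\frac{\beta^2(\kappa+\Lambda)}{2m}\qquad\text{and}\qquad\kappa\le2\beta\sqrt{\frac{\kappa+\Lambda}{m}}.$$
If $\kappa\le\Lambda$, the first inequality gives $\kappa\le\beta^2\Lambda/m$. Otherwise the second gives $\kappa\le8\beta^2/m$. By Lemma 5.3, the gain from lying is in both cases at most
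$$\frac{8\beta\Lambda}{m}=\frac{16d\Lambda}{nm\epsilon}\le\epsilon.$$
A union bound over the agents completes the proof. □

For example, let $n=d\ge2$, $\delta=10^{-2}$ and $\epsilon\le10^{-3}$. With public samples, the class $\mathcal F_d$ requires $\Theta(d^2/\epsilon^2)$ labels in total. With private samples, $O(d\log d/\epsilon^2)$ suffice. Applied to truthful strategies, Theorem 6.1 also shows that the smaller number suffices with public samples if truth-telling need only be an ex-post $\epsilon$-Nash equilibrium.

## 7. Discussion

In the worst case over finite classes, the sample size in [1] cannot be improved by deterministic mechanisms for $2\le n\le2^{d/4}$, or by randomized ones for $2\le n\le d$. From there until $n$ is of order $d/\epsilon^2$, randomization saves a factor of $\Theta(n/d)$ and no more. The overhead comes from the combination of dominant strategies and public samples, and it nearly disappears when either is relaxed. A designer therefore has a statistical reason to keep each agent's examples hidden from the others.

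Several questions remain. We have not optimized constants, and for fixed $\delta$ we locate the drop at $n=\Theta(d/\epsilon^2)$ only up to a constant factor. Theorem 4.1 does not cover $n>2^{d/4}$. Our lower bounds assume that sample sizes are chosen before any labels are seen, so adaptive sampling deserves separate study. It is also open whether the sample size in Theorem 5.2 suffices against coalitions.

Finally, our lower bounds concern particular classes. They use two features of $\mathcal F_d$: many uncorrelated hypotheses on which a sample can mislead, and many decisions that separate groups of agents must make. A complexity measure capturing both might determine the cost of incentives for every hypothesis class.

## References

[1] O. Dekel, F. Fischer, A.D. Procaccia, Incentive compatible regression learning, J. Comput. System Sci. 76 (2010) 759–777.

[2] F. McSherry, K. Talwar, Mechanism design via differential privacy, in: Proceedings of FOCS, 2007.

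[3] R. Meir, A.D. Procaccia, J.S. Rosenschein, Algorithms for strategyproof classification, Artificial Intelligence 186 (2012) 123–156.

[4] E. Balkanski, C. Zhu, Strategyproof learning with advice, in: Proceedings of ALT, 2025; arXiv:2411.07354.

[5] Y. Chen, C. Podimata, A.D. Procaccia, N. Shah, Strategyproof linear regression in high dimensions, in: Proceedings of EC, 2018, pp. 9–26.

[6] Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe, Y. Chen, Tight efficiency guarantees for strategyproof linear regression, arXiv:2609.33976, 2026.

[7] Z. Huang, S. Kannan, The exponential mechanism for social welfare: Private, truthful, and nearly optimal, in: Proceedings of FOCS, 2012; arXiv:1204.1255.

[8] O. Catoni, PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning, Institute of Mathematical Statistics, 2007.

[9] G. Lever, F. Laviolette, J. Shawe-Taylor, Tighter PAC-Bayes bounds through distribution-dependent priors, Theoret. Comput. Sci. 473 (2013) 4–28.

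[10] A. Blum, N. Haghtalab, A.D. Procaccia, M. Qiao, Collaborative PAC learning, in: Proceedings of NIPS, 2017.

[11] M. Qiao, Do outliers ruin collaboration?, in: Proceedings of ICML, 2018; arXiv:1805.04720.

[12] A. Clinton, Y. Chen, X. Zhu, K. Kandasamy, Collaborative mean estimation among heterogeneous strategic agents: Individual rationality, fairness, and truthful contribution, arXiv:2407.15881, 2024.

[13] Y. Cai, C. Daskalakis, C.H. Papadimitriou, Optimum statistical estimation with strategic data sources, in: Proceedings of COLT, 2015, pp. 280–296.

[14] Yu.I. Ingster, I.A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, 2003.

[15] N.I. Al-Najjar, R. Smorodinsky, Pivotal players and the characterization of influence, J. Econom. Theory 92 (2000) 318–342.

[16] M. Bun, J. Ullman, S. Vadhan, Fingerprinting codes and the price of approximate differential privacy, in: Proceedings of STOC, 2014.

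[17] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, J. Combin. Theory Ser. A 69 (1995) 217–232.

[18] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, 2013.
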